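# THE EXACT LIMIT ON THE NUMBER OF SITES FOR EFFICIENT DISTRIBUTED INFERENCE WITH LINEAR MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The singly constrained distributed empirical likelihood method of Zhou, She and Song (2023) aims at the efficiency of an oracle who knows the covariance of every site's estimating function. Its theory allows fewer than $\sqrt n$ sites for $n$ subjects. We determine how far any method can go. The estimating functions are linear in a common $p$-dimensional parameter and have dimension at most $r$. Their covariances are arbitrary positive-definite matrices, their standardized moments of order $\alpha>2$ are at most $M$, their Jacobians satisfy a moment condition, and all site sizes $n_k$ diverge. Let $\rho=1-M^{-2/(\alpha-2)}$ and $\Lambda=\sum_k\rho^{n_k}$. If $\Lambda\to0$, a method with one round of communication is efficient and satisfies Wilks' theorem. If not, and $M>r^{\alpha/2-1}$, no estimator comes within any prescribed factor of the oracle's accuracy with probability tending uniformly to one. For such $M$ and equal site sizes $m$, we also find the minimax probability of matching the oracle within a factor polynomial in $m$ and $1+\Lambda$. It is of order $(1+\Lambda)^{-p}$, and for $r=1$ it is asymptotic to $p!\,\Lambda^{-p}P\{\mathrm{Poisson}(\Lambda)\ge p\}$.

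**Key words and phrases:** Data integration, divide-and-conquer, estimating functions, minimax lower bound, Wilks' theorem.

## 1. Introduction

Data sources that share a parameter seldom measure it with equal precision. An efficient integrative analysis must therefore learn from each site how much weight that site deserves. When sites are numerous, a few will look far more precise than they are, because their observations happen to show no variability. This paper quantifies the limit that such sites place on data integration.

Specifically, suppose that $K$ independent sites hold $n_1,\ldots,n_K$ i.i.d. observations, with $n=\sum_kn_k$. A common $\theta_0\in\mathbb R^p$ satisfies $E\{g_k(W_{ki};\theta_0)\}=0$, where $g_k$ may differ across sites. For this partial homogeneity setting, Zhou, She and Song (2023) proposed the singly constrained distributed empirical likelihood (DEL.SIC) method. It multiplies site-specific empirical likelihoods (Owen (1988); Qin and Lawless (1994)); see also Jaeger and Lazar (2017). Their normal limit is stated for $K=O(n^{1/2-\delta})$, and their Wilks theorem also requires $\sum_kn_k^{-1/2}\to0$. They indicate that a bias correction of order $q$ permits $K=o(n^{1-1.5/(q+2)})$.

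Related work has also focused on bias. Gu and Chen (2022) combine bias correction with sample splitting to obtain efficiency for $K=o(n^{2/3})$. Guerre and Wang (2026) analyze the bias caused by estimated weights, under eight moments and well-conditioned variances. Bonhomme et al. (2026) reduce the bias in grouped data to any fixed power of the group size. These papers cover nonlinear models, but they do not give a limit valid for all methods. A second literature, going back to Neyman and Scott (1948), treats a common normal mean with unknown variances. With one observation per source, the oracle generally cannot be matched (Chierichetti et al. (2014); Liang and Yuan (2020); Compton and Valiant (2024)).

We consider estimating functions that are linear in $\theta$ and have dimension at most $r$. They include linear regression, instrumental variables, and estimation with auxiliary information. A site need not identify $\theta_0$ by itself. Apart from a moment condition on the Jacobians, we require that standardized moments of some order $\alpha>2$ be at most $M$. The relevant quantities are

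$$\rho=1-M^{-2/(\alpha-2)},\qquad \Lambda=\sum_{k=1}^K\rho^{n_k}. \tag{1.1}$$

Here $\rho$ is the largest mass that a variable obeying the moment bound can place at its mean. For kurtosis at most $M$, $\rho=1-1/M$.

We obtain three results. First, if $M>r^{\alpha/2-1}$, a finite-sample bound shows that no method can guarantee oracle accuracy along diverging site sizes unless $\Lambda\to0$, even with pooled data. Second, $\Lambda\to0$ suffices for efficiency and for Wilks' theorem. It thus replaces the condition $\sum_kn_k^{-1/2}\to0$, and with equal sizes it allows about $\log(1/\rho)\,n/\log n$ sites. Third, for equal sizes and the same range of $M$, we determine the best probability of approximate oracle accuracy at and beyond the threshold. The threshold does not depend on $p$, but this probability decays as $\Lambda^{-p}$.

Section 2 gives the lower bound. Sections 3 and 4 give the matching methods, and Section 5 discusses their scope. The conditions and proofs are in the Appendices.

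## 2. A Lower Bound for All Methods

### 2.1. The model and the oracle

Write $g_{ki}(\theta)=Y_{ki}-X_{ki}\theta$, where $Y_{ki}\in\mathbb R^{r_k}$ and $X_{ki}\in\mathbb R^{r_k\times p}$ are observed and $r_k\le r$. Let $S_k=EX_{ki}$ and $Q_k=\mathrm{Var}\{g_{ki}(\theta_0)\}$. The total Godambe information and the oracle estimator are

$$J=\sum_kn_kS_k^TQ_k^{-1}S_k,\qquad \hat\theta_{or}=\theta_0+J^{-1}\sum_kS_k^TQ_k^{-1}\sum_ig_{ki}(\theta_0).$$

The limit of $J/n$, when it exists, is the matrix $J_{del.sic}$ of Zhou, She and Song (2023). Put $\|v\|_J^2=v^TJv$, $n_{\min}=\min_kn_k$, and $\beta=\min(\alpha,3)$.

Let $\mathcal P$ be the class of joint laws satisfying Conditions (A1)–(A3) in Appendix A. For a design $A=(A_1,\ldots,A_K)$ with $\sum_kA_k^TA_k\succ0$, let $\mathcal P(A)$ be the subclass with $X_{ki}\equiv A_k$. In asymptotic statements the design, the sizes and $K$ may vary, while $p,r,\alpha,M$ and the constant $M'$ in (A3) are fixed. A limit holds *uniformly* if it holds along every sequence of laws in the class.

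For $\mathcal P'\subset\mathcal P$ and a tolerance $F$, define

$$\Pi(F,\mathcal P')=\sup_{\hat\theta}\inf_{P\in\mathcal P'}P(\|\hat\theta-\theta_0\|_J\le F).$$

The supremum is over all estimators based on the pooled data, including randomized ones. The oracle's error in this norm is $O_p(1)$.

### 2.2. The bound

Let $N$ be a sum of independent Bernoulli variables with means $\rho^{n_1},\ldots,\rho^{n_K}$.

**Theorem 1.** *Let $M>r^{\alpha/2-1}$ and $1\le q\le\min(p,K)$. Suppose there are unit vectors $v_k\in\mathbb R^{r_k}$ such that any $q$ of the vectors $A_k^Tv_k$ are linearly independent. Then, for every $F<\infty$,*

$$\Pi\{F,\mathcal P(A)\}\le E\binom{\min(N,p)}{q}\Big/E\binom Nq. \tag{2.1}$$

The case $q=1$ requires only $A_k\ne0$. The case $q=p$ covers a common mean vector and generic regression designs with $K\ge p$. The proof hides $q$ highly precise sites among those that appear precise by chance. It uses finitely supported laws, so higher moments or a compact parameter space do not remove the obstruction.

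**Remark 1.** Efficiency also fails when $J/n$ has a finite positive limit. Take a scalar common mean, $n_k\equiv m\to\infty$, and $\liminf\Lambda>0$. Under $P_*$, let $Y=Y^\circ+K^{-1/2}\varepsilon$. Here $\varepsilon$ is an independent random sign, and $Y^\circ$ equals $\pm1$ with probability $\pi/2$ each and zero otherwise, with $\pi=(1-\rho)(1+K^{-1/2})^2$. Let $P_j$ be $P_*$ conditioned on $Y^\circ\equiv0$ at site $j$. These laws belong to $\mathcal P$ by (A.1).

Since $(1-\pi)^m\sim\rho^m$, the density of $K^{-1}\sum_jP_j$ relative to $P_*$ has a bounded second moment. An estimator equivalent to the oracle $\bar Y$ under $P_*$ is therefore equivalent to $\bar Y$ under some sequence $P_j$. Its asymptotic variance there is $1-\rho$, whereas the oracle's is $(1-\rho)/(2-\rho)$.

## 3. Distributed Inference Below the Threshold

### 3.1. The DEL.SIC method

DEL.SIC stops well short of the limit in Theorem 1, because it gives too little weight to rare large observations.

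**Proposition 1.** *Let $g_{ki}(\theta)=Y_{ki}-\theta$ be scalar and $n_k\equiv m\to\infty$. If $K/m^{\alpha-2}\to\infty$ and $\log K=o(m)$, there is a sequence of laws in $\mathcal P$, identical across sites and with variances tending to one, under which $\sqrt n\,|\hat\theta_{del.sic}-\theta_0|\to\infty$ in probability.*

For $\alpha<3$, the range $K=O(n^{1/2-\delta})$ with arbitrary $\delta>0$ therefore cannot hold uniformly over $\mathcal P$.

### 3.2. The distributed comparison method

We replace each site's likelihood by a comparison of two parameter values. Fix a rational $\gamma\in(0,(\beta-2)/8]$ and an integer $L\ge6/\{\gamma(\beta-2)\}$. Split each site into $L$ folds whose sizes differ by at most one. For $t,s\in\mathbb R^p$, put

$$e_i=\{g_{ki}(t)+g_{ki}(s)\}/2,\qquad d_i=\{g_{ki}(t)-g_{ki}(s)\}/2.$$

Consider fold $l$, of size $a$. Subscript 1 denotes an average over this fold, and subscript 2 an average over the other folds. Let $V_2$ be that average of $e_ie_i^T+d_id_i^T$, and let $V$ be its average over the whole site. Define

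$$u=\bar d_2^TV_2^{-1}\bar e_1,\qquad h=\bar d_2^TV^{-1}\bar d_2,\qquad \tau_{kl}(t,s)=a\,\mathrm{sign}(u)\min(|u|,16h^\gamma), \tag{3.1}$$

with $\tau_{kl}=0$ if $V_2$ is singular. Finally, let

$$T(t,s)=4\sum_{k,l}\tau_{kl}(t,s),\qquad \ell(t)=\sup_sT(t,s).$$

Then $T(t,s)=-T(s,t)$ and $\ell\ge0$. The *distributed comparison* (DC) estimator $\hat\theta_{dc}$ is any measurable point with $\ell(\hat\theta_{dc})\le\inf\ell+1/n$. Each site sends only its fold sizes and the $L$ second-moment matrices of the entries of $(1,Y,X)$, once.

**Remark 2.** The ingredients of (3.1) are cross-fitting (Schick (1986)), continuously updated weights (Hansen, Heaton and Yaron (1996)), and truncated min–max comparisons (Audibert and Catoni (2011); Baraud, Birgé and Sart (2017)). The additional device is the clipping level $h^\gamma$. It is high enough to keep the bias from outliers below the signal. It also uses the whole site, which protects the comparison when only the training folds are degenerate. This is why sample splitting costs nothing in the threshold.

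### 3.3. Theoretical properties

**Theorem 2.** *Under Conditions (A1)–(A3), if $\Lambda\to0$, then uniformly over $\mathcal P$:*

*(a) $\|\hat\theta_{dc}-\hat\theta_{or}\|_J\xrightarrow{p}0$ and $J^{1/2}(\hat\theta_{dc}-\theta_0)\xrightarrow{d}\mathcal N(0,I_p)$;*

*(b) $\ell(\theta_0)\xrightarrow{d}\chi^2_p$, and $\inf\{\ell(t):Ut=U\theta_0\}\xrightarrow{d}\chi^2_{p_1}$ for any fixed matrix $U$ of rank $p_1$.*

**Corollary 1.** *Let $M>r^{\alpha/2-1}$ and $n_{\min}\to\infty$. Let $\mathcal P'$ be $\mathcal P$, assumed nonempty, or $\mathcal P(A)$ with all $A_k\ne0$. The following are equivalent:*

*(i) $\Lambda\to0$;*

*(ii) some estimator satisfies $J^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_p)$ uniformly over $\mathcal P'$;*

*(iii) $\Pi(F_n,\mathcal P')\to1$ for some sequence of finite numbers $F_n$.*

For equal sizes and $K\sim cn/\log n$, these statements hold if $c<\log(1/\rho)$ and fail if $c>\log(1/\rho)$.

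## 4. Estimation At and Beyond the Threshold

### 4.1. A randomized method

Now let $n_k\equiv m$, with $K$ arbitrary. Some apparently precise sites may conflict with one another, and we resolve these conflicts in random order. Put $c_1=1/(2+2M')$ and

$$\psi_k(t)=\sup_v\frac{m^{-1}\sum_iv^Tg_{ki}(t)}{[m^{-1}\sum_i\{v^Tg_{ki}(t)\}^2]^{1/2}},\qquad \mathcal U_k=\{t:\psi_k(t)\le c_1\},$$

with $0/0=0$.

**Algorithm 1.**

1. Form $\mathcal C=\{t:\ell(t)\le m^2(1+\Lambda)\}$. If it is empty, return zero.
2. Call site $k$ *active* if $\inf_{\mathcal C}\psi_k\le c_1/2$ and $\sup_{\mathcal C}\psi_k>c_1$.
3. Start from $\mathcal C$ and visit the active sites in uniformly random order. Intersect the current set with $\mathcal U_k$ whenever the result is nonempty.
4. Return a point of the final set.

The algorithm uses the same summaries as the DC method. Its analysis borrows the permutation argument familiar from the set-pair inequality of Bollobás (1965).

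### 4.2. Asymptotic properties

**Theorem 3.** *Let $M>r^{\alpha/2-1}$, $n_k\equiv m\to\infty$, and $K\ge p$. Let $\mathcal P'$ be $\mathcal P$, or $\mathcal P(A)$ for designs satisfying the condition of Theorem 1 with $q=p$. Take any finite tolerances*

$$F\ge m^{2+7/(\beta-2)}(1+\Lambda)^{1/2}.$$

*(a) There are constants $c,C>0$ such that, for large $m$,*

$$c(1+\Lambda)^{-p}\le\Pi(F,\mathcal P')\le C(1+\Lambda)^{-p}.$$

*(b) If $r=1$, then*

$$\Pi(F,\mathcal P')=\{1+o(1)\}\,p!\,\Lambda^{-p}\,P\{\mathrm{Poisson}(\Lambda)\ge p\}. \tag{4.1}$$

*Algorithm 1 attains the order in (a) and the value in (b).*

When $\Lambda\to\lambda\in(0,\infty)$, we have $m\asymp\log n$, so the required tolerance is a power of $\log n$. No larger tolerance improves the limiting probability in (b). For $p=1$ the limit is $(1-e^{-\lambda})/\lambda$.

The exponent $p$ has a simple source. An analyst may need $p$ precise sites to locate $\theta_0$, and must pick them from among about $\Lambda$ sites that look the same.

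## 5. Discussion

In the class studied here, the polynomial restrictions on $K$ in existing theory can be removed. The limit that remains is set by sites with almost no sample variability, a phenomenon related to the unbalanced data that motivated DEL.SIC. The lower bound permits pooled data and the upper bounds use one round of summaries, so distributing the data does not change the threshold.

The results have three restrictions. The upper bounds concern linear estimating functions; Theorem 1 applies to any larger model, but attainability for logistic or log-linear models is not proved. The exact constant in (4.1) is proved only for $r=1$, and we have not optimized the tolerance. Finally, the methods involve a nonconvex optimization and conservative constants. They establish attainability, and we make no claim about their speed or their small-sample performance.

## Appendix A: Conditions

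Fix $\alpha>2$, $M>1$, and $M'\ge1+M^{1/\alpha}$. Sites are independent, and observations are i.i.d. within sites.

**(A1)** $Eg_{ki}(\theta_0)=0$, and the matrices $Q_k$ and $J$ are positive-definite.

**(A2)** $Z_{ki}=Q_k^{-1/2}g_{ki}(\theta_0)$ satisfies $E|v^TZ_{ki}|^\alpha\le M$ for all unit vectors $v$.

**(A3)** Every affine function $\zeta$ of the entries of $(Y_{ki},X_{ki})$ satisfies $\|\zeta\|_{L^\alpha}\le M'\|\zeta\|_{L^2}<\infty$. Also, $E|Q_k^{-1/2}X_{ki}v|^2\le M'^2|Q_k^{-1/2}S_kv|^2$ for all $v\in\mathbb R^p$.

No bounds are placed on the eigenvalues of $Q_k$, and $S_k$ may be rank-deficient. The second part of (A3) excludes weak instruments, but allows directions in which $X_{ki}$ vanishes. When $X_{ki}$ is nonrandom, (A3) follows from (A2). Since $E|v^TZ|^\alpha\le\|v^TZ\|_{L^\infty}^{\alpha-2}$ for unit $v$, a sufficient condition for (A2) is

$$|Z_{ki}|^2\le1/(1-\rho)\quad\text{almost surely}. \tag{A.1}$$

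## Appendix B: Proofs

### B.1. Proof of Theorem 1

Rotate coordinates so that $v_k=\mathbf e_1$, and put $a_k=A_k^T\mathbf e_1$. Choose numbers $c_k$ such that no $p+1$ of the hyperplanes $\{\vartheta:a_k^T\vartheta=c_k\}$ have a common point. A generic choice works, because each such intersection requires $p+1$ of the $c_k$ to lie in a proper subspace. For small $\delta>0$, no point then lies in more than $p$ of the slabs

$$\{\theta:|a_k^T\theta-\delta c_k|\le F\delta^2\}. \tag{B.1}$$

The assumption on $M$ allows us to choose $\pi\in(1-\rho,1/r)$. Let $Y^\circ_{ki}$ take each value $\pm\mathbf e_j$, $j\le r_k$, with probability $\pi/2$, and be zero otherwise. Define a reference law $P_*$ by

$$Y_{ki}=Y^\circ_{ki}+(\delta c_k+\delta^2\varepsilon_{ki})\mathbf e_1,$$

with independent random signs $\varepsilon_{ki}$. Let $\mathcal D$ be the set of sites where the first coordinate of every $Y^\circ_{ki}$ is zero. Sites belong to $\mathcal D$ independently, with probabilities $(1-\pi)^{n_k}$.

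For each set $B$ of $q$ sites, choose $\vartheta_B$ with $a_k^T\vartheta_B=c_k$ for $k\in B$. Start from $P_*(\cdot\mid B\subset\mathcal D)$. At each site, move probability $O(\delta)$ between $\mathbf e_j$ and $-\mathbf e_j$ so that $EY_{ki}=A_k\delta\vartheta_B$. At sites in $B$, this is needed only for $j\ge2$. The resulting law $P_B$ has parameter $\delta\vartheta_B$. It is within $O(\delta)$ of the conditional law in total variation, because all sample sizes are fixed.

As $\delta\to0$, the largest value of $|Z_{ki}|^2$ tends to $1/\pi$ for $k\notin B$. For $k\in B$, its limit is at most $1+(1-\pi)/\pi=1/\pi$. Thus $P_B\in\mathcal P(A)$ for small $\delta$, by (A.1).

Under $P_B$, we have $J\succeq\delta^{-4}a_ka_k^T$ for $k\in B$. Hence $\|\hat\theta-\theta_0\|_J\le F$ implies $B\subset\mathcal K$, where $\mathcal K$ indexes the slabs (B.1) that contain $\hat\theta$. Since $|\mathcal K|\le p$,

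$$\sum_BP_*(B\subset\mathcal D)\,P_*(B\subset\mathcal K\mid B\subset\mathcal D)=E_*\binom{|\mathcal K\cap\mathcal D|}q\le E_*\binom{\min(|\mathcal D|,p)}q.$$

The weights $P_*(B\subset\mathcal D)$ sum to $E_*\binom{|\mathcal D|}q$. The smallest success probability is therefore at most the ratio of these two expectations plus $O(\delta)$. Let $\delta\to0$ and then $\pi\downarrow1-\rho$. ∎

### B.2. Two lemmas for a single site

In Sections B.2–B.5, constants $C,c,\kappa>0$ depend only on the fixed parameters and on $\gamma,L$, and $\kappa\le1$. Site sizes exceed a sufficiently large constant. Our statistics are unchanged when $g_k$ is multiplied by an invertible matrix, so we take $Q_k=I$. In this subsection we omit $k$ and write $m$ for the site size.

Exponential lower-tail bounds for sample covariance matrices are known under such moment conditions (Koltchinskii and Mendelson (2015)). We need the exact rate, without a polynomial factor.

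**Lemma 1.** *We have $P\{\lambda_{\min}(\sum_{i\le m}Z_iZ_i^T)\le m^{-2}\}\le C\rho^m$. For scalar $Z_i$, $C$ may be replaced by $1+O(1/m)$.*

*Proof.* If $E\zeta^2=1$ and $E|\zeta|^\alpha\le M_1$, Hölder's inequality gives, for $0<\epsilon<1$,

$$P(|\zeta|>\epsilon)\ge(1-\epsilon^2)^{\alpha/(\alpha-2)}M_1^{-2/(\alpha-2)}. \tag{B.2}$$

Thus $P(|v^TZ|\le\epsilon)\le\rho+C\epsilon^2$ for unit $v$. Taking $\epsilon=1/m$ proves the scalar case.

Suppose the dimension is at least two, and let $Z_U$ be the projection of $Z$ on a plane $U$. Averaging (A2) over the unit circle of $U$ gives $E(|Z_U|/\sqrt2)^\alpha\le M/c_\alpha$. Here $c_\alpha$ is the mean of $(2\cos^2)^{\alpha/2}$ over the circle, and $c_\alpha>1$ by Jensen's inequality. By (B.2), there are constants $\epsilon_0>0$ and $\rho_1<\rho$ such that, for all $U$,

$$P(|Z_U|\le2\epsilon_0)+P(|Z|>1/\epsilon_0)\le\rho_1.$$

Let $G_j=\sum_{i\le j}Z_iZ_i^T$. Let $j_*$ be the first $j$ at which the second smallest eigenvalue of $G_j$ exceeds $\epsilon_0^2/2$. If $j_*>j$, some plane $U$ has $|Z_{i,U}|\le\epsilon_0$ for all $i\le j$. A union bound over a finite $\epsilon_0^2$-net of projections gives $P(j_*>j)\le C\rho_1^j$. Hence $E\rho^{-j_*}\le C$.

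On $\{j_*\le m\}$, let $v$ be a unit eigenvector for the smallest eigenvalue of $G_{j_*}$. A unit vector $w$ with $w^TG_mw\le m^{-2}$ lies within $C/m$ of $v$ or $-v$. It follows that $|v^TZ_i|\le(1+C|Z_i|)/m$ for $j_*<i\le m$. Given the data up to $j_*$, these events are independent. Each has probability at most

$$P(|v^TZ|\le Cm^{-1/2})+P(|Z|>\sqrt m)\le\rho+C/m.$$

The required probability is thus at most $E(\rho+C/m)^{(m-j_*)_+}\le C\rho^mE\rho^{-j_*}$. ∎

Put $\eta=m^{-3}$, $\hat Q=m^{-1}\sum_iZ_iZ_i^T$, and $\mathcal E=\{\hat Q\succeq\eta I/2\}$. Lemma 1 gives $P(\mathcal E^c)\le C\rho^m$.

Let $x(t)=S(t-\theta_0)$, $c_0=1/(2M')$, and $W=EV$. For a pair $(t,s)$, define

$$\tau^\circ=a(Ed_i)^TW^{-1}\bar e_1.$$

Given $b\in[0,\infty]$, call $(t,s)$ *admissible* if $|x(t)|\le b$ and $|x(s)|\le\min(b,c_0)$. Put $\phi=\min(b,1)$ and $z=m\phi^2$.

**Lemma 2.** *For each $b$ and each fold, there is an event $\mathcal E'\supset\mathcal E$, determined by the site's data, such that $\Delta=\tau1_{\mathcal E'}-\tau^\circ$ satisfies*

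$$\sup|E\Delta|\le Cm^{-\kappa}(z+\rho^m),\qquad E\sup\Delta^2\le Cm^{-\kappa}(z+z^2+\rho^m).$$

*The suprema are over admissible pairs.*

*Proof. Step 1: notation.* Let $\xi$ be a vector whose entries form an orthonormal basis, in $L^2$, for the affine functions of $(Y,X)$, with first entry one. Then $E\xi\xi^T=I$ and $E|\xi|^\beta\le C$. Write $g_i(t)=B(t)\xi_i$. The rows of $B(\theta_0)$ are orthonormal, and (A3) gives $\|B(t)-B(s)\|\le M'|x(t)-x(s)|$. Consequently, for admissible pairs,

$$I/8\preceq W\preceq\{1+M'\max(|x(t)|,|x(s)|)\}^2I. \tag{B.3}$$

Let $\mu=E\xi$, and write $W^{-1/2}e_i=B_e\xi_i$ and $W^{-1/2}d_i=B_d\xi_i$. Then

$$B_eB_e^T+B_dB_d^T=I,\qquad \|B_d\|+|B_e\mu|\le C\phi. \tag{B.4}$$

Let $\mu_1,\mu_2$ be the two averages of $\xi_i$. Let $\Sigma_2$ and $\Sigma$ be the averages of $\xi_i\xi_i^T$ over the other folds and the whole site, and put $\sigma=\|\Sigma\|$. We have $|\mu_j|\ge1$, $\sigma\ge1$, and $|\mu_2|^2\le\|\Sigma_2\|\le2\sigma$. The Marcinkiewicz–Zygmund and von Bahr–Esseen inequalities give

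$$E|\sqrt m(\mu_j-\mu)|^\beta\le C,\qquad E\|\Sigma_2-I\|^{\beta/2}+E\|\Sigma-I\|^{\beta/2}\le Cm^{1-\beta/2}. \tag{B.5}$$

The event $\mathcal G=\{\Sigma_2\succeq I/2\}$ has $P(\mathcal G^c)\le Ce^{-cm}$. To see this, discard the observations with $|\xi_i|$ above a large constant and apply Hoeffding's inequality entrywise.

Let $\mathcal H$ be the event that $V_2\succeq\eta W/16$ for all admissible pairs. It depends only on the other folds, and $\mathcal G\subset\mathcal H$ by (B.4). Put $\nu=2$ on $\mathcal G$ and $\nu=16/\eta$ otherwise. Every moment of $\nu$ is bounded. On $\mathcal H$, the matrix $\Upsilon=W^{1/2}V_2^{-1}W^{1/2}$ has norm at most $\nu$.

Take $\mathcal E'=\mathcal E\cup\mathcal H$, and decompose

$$\Delta=(au1_{\mathcal H}-\tau^\circ)+(\tau-au)1_{\mathcal H}+\tau1_{\mathcal E\setminus\mathcal H}. \tag{B.6}$$

*Step 2: estimated weights.* The first term is $aw^TB_e\mu_1$, where $w=1_{\mathcal H}\Upsilon B_d\mu_2-B_d\mu$. On $\mathcal G$, we have $\|\Upsilon-I\|\le\min(1,2\|\Sigma_2-I\|)$. Hence $|w|\le C\phi\zeta$, where

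$$\zeta=\nu|\mu_2-\mu|+\min(1,\|\Sigma_2-I\|)+\nu1_{\mathcal G^c},\qquad E\zeta^2\le Cm^{1-\beta/2}.$$

Both $w$ and $\zeta$ are independent of $\mu_1$. By (B.4), the mean of this term is at most $CzE\zeta$ in absolute value. Its supremum is at most $Cm\phi\zeta(\phi+|\mu_1-\mu|)$, whose second moment is at most $C(z^2+z)E\zeta^2$.

*Step 3: clipping.* Let $\omega=|B_d\mu_2|\le\min(1,C\phi)|\mu_2|$. Since $V\preceq\sigma W$, we have $h\ge\omega^2/\sigma$. On $\mathcal H$, we also have $|u|\le\nu\omega|\mu_1|$. Clipping therefore requires $\omega^{1-2\gamma}\nu|\mu_1|\sigma^\gamma>16$. With $\Theta=\nu|\mu_1||\mu_2|\sigma^\gamma$, this implies

$$\Theta>16\qquad\text{and}\qquad 1\le C\phi\,\Theta^{1/(1-2\gamma)}.$$

On $\mathcal G$, we have $\Theta\le16$ whenever $|\mu_1|,|\mu_2|,\sigma\le2$. Thus $P(\Theta>16)\le Cm^{1-\beta/2}$.

By independence, $|\mu_1||\mu_2|$ has a bounded moment of order $\beta$. By Hölder's inequality, $\Theta$ has bounded moments of all orders below $\beta/(1+2\gamma)$. Our choice of $\gamma$ gives

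$$q_0:=1+1/(1-2\gamma)<\beta/(1+2\gamma).$$

When clipping occurs, the second term of (B.6) is at most $a|u|\le Cm\phi\Theta\le Cz\Theta^{q_0}$ in absolute value. Its supremum therefore has mean at most $CzE(\Theta^{q_0}1_{\Theta>16})\le Cm^{-\kappa}z$.

For the second moment, use instead the bound

$$Cm\phi\,\nu|\mu_2|(\phi+|\mu_1-\mu|)1_{\Theta>16}.$$

Independence, (B.5), and Hölder's inequality bound its second moment by $Cm^{-\kappa}(z^2+z)$.

*Step 4: degenerate training folds.* Since $V\succeq V_2/2\succeq\bar d_2\bar d_2^T/2$, we have $h\le2$. Thus $|\tau|^j\le Cm^2h^\gamma$ for $j=1,2$. We bound $m^2E(\sup h^\gamma\,1_{\mathcal E\setminus\mathcal H})$.

If $b\ge c_0$, this is at most $Cm^2P(\mathcal G^c)\le C\phi^2=Cz/m$. Suppose $b<c_0$, and let $\mathcal F=\{M'^2b^2\sigma\le\eta/8\}$. The contribution of $\mathcal F^c$ is at most

$$Cm^2P(\mathcal F^c)^{2/\beta}P(\mathcal G^c)^{1-2/\beta}\le Cm^5b^2e^{-cm}\le Cz/m.$$

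On $\mathcal F$, for unit $v$, the empirical $L^2$ distance between $v^Tg_i(t)$ and $v^TZ_i$ is at most $\sqrt{\eta/8}$ over the site and at most $\sqrt{\eta/4}$ over the other folds. The same holds with $s$ in place of $t$. There are two consequences.

First, on $\mathcal F\cap\mathcal E$ we have $V\succeq\eta I/8$, so $h\le Cb^2\sigma/\eta$. Second, let $\hat Q_2$ be the analogue of $\hat Q$ for the other folds. If $\mathcal F$ holds and $\hat Q_2\succeq\eta I$, then $V_2\succeq\eta I/4$, and $\mathcal H$ holds by (B.3).

Lemma 1 gives $P(\hat Q_2\not\succeq\eta I)\le C\rho^{m(1-1/L)}$. By Hölder's inequality, the contribution of $\mathcal F$ is at most

$$Cm^3b^{2\gamma}\rho^{m(1-1/L)(1-2\gamma/\beta)}\le Ce^{-cm}(b^2)^\gamma(\rho^m)^{1-\gamma}\le Ce^{-cm}(b^2+\rho^m).$$

Here we used $(1-1/L)(1-2\gamma/\beta)>1-\gamma$, which follows from the choice of $L$. Steps 2–4 prove the lemma. ∎

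### B.3. A uniform approximation

Define

$$D(t)=\sum_kn_k\min\{1,|x_k(t)|^2\},\qquad b_k(R)=\sup_{D(t)\le R}|x_k(t)|.$$

The next lemma uses a basis of maximal volume, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

**Lemma 3.** *For every $R>0$, $\sum_kn_k\min\{1,b_k(R)^2\}\le p^2R$.*

*Proof.* Intersect $\{D\le R\}$ with a closed ball centered at $\theta_0$. In this compact neighborhood of $\theta_0$, choose $t_1,\ldots,t_p$ maximizing $|\det(t_1-\theta_0,\ldots,t_p-\theta_0)|$. By Cramer's rule, every $t-\theta_0$ from the set is a combination of these vectors with coefficients in $[-1,1]$. Hence

$$\min\{1,|x_k(t)|^2\}\le p\sum_j\min\{1,|x_k(t_j)|^2\}.$$

Take the supremum over $t$, multiply by $n_k$, sum over $k$, and let the radius of the ball increase. ∎

We use the following maximal inequality (Pollard (1990, Sections 4 and 7)). Let $f_k$ be independent processes with envelopes $F_k$. If the set of vectors $(f_1,\ldots,f_K)$ obtained by varying the index always has pseudodimension at most $V_0$, then

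$$E\sup\Big|\sum_k(f_k-Ef_k)\Big|^2\le C(V_0)\sum_kEF_k^2. \tag{B.7}$$

Each process below is a fixed semialgebraic function of $(t,s)$ and of a bounded number of site quantities, because $\gamma$ is rational. Such families have bounded pseudodimension (Stengle and Yukich (1989)). Outer expectations are understood where necessary.

Let $\mathcal N=\{s:\max_k|x_k(s)|\le c_0\}$, and let $\mathcal B$ be the set of sites where $\mathcal E$ fails. Thus $E|\mathcal B|\le C\Lambda$. Put $T^\circ=4\sum_{k,l}\tau^\circ_{kl}$.

**Lemma 4.** *If $n_{\min}\to\infty$, then uniformly in $t\in\mathbb R^p$ and $s\in\mathcal N$,*

$$|T(t,s)-T^\circ(t,s)|\le o_p(1)\{1+\Lambda+D(t)+D(s)\}+C\sum_{k\in\mathcal B}n_k, \tag{B.8}$$

*and, with probability tending to one,*

$$T(t,s)\ge cD(t)-9D(s)-O_p(1+\Lambda)-C\sum_{k\in\mathcal B}n_k. \tag{B.9}$$

*Proof.* Fix $R\ge1+\Lambda$ and consider pairs with $D(t),D(s)\le R$. Apply Lemma 2 with $b=b_k(R)$. Lemma 3 gives $\sum_kz_k\le p^2R$. The sum of the means $E\Delta_{kl}$ is therefore at most $Cn_{\min}^{-\kappa}R$ in absolute value.

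Since $z_k\le n_k$, we have $n_k^{-\kappa}z_k^2\le n_{\min}^{-\kappa/2}z_k^{2-\kappa/2}$. Applying (B.7) for each $l$ gives

$$E\sup\Big|\sum_{k,l}(\Delta_{kl}-E\Delta_{kl})\Big|^2\le Cn_{\min}^{-\kappa/2}R^{2-\kappa/2}.$$

Apply Chebyshev's inequality at level $\epsilon R$, and sum over $R=2^j(1+\Lambda)$, $j\ge0$. The total probability is at most $C\epsilon^{-2}n_{\min}^{-\kappa/2}$. The remaining terms $\tau_{kl}1_{(\mathcal E')^c}$ vanish outside $\mathcal B$ and are bounded by $Cn_k$. This proves (B.8).

Let $\hat\mu_k$ be the site average of $\xi$. The contribution of site $k$ to $T^\circ-ET^\circ$ has envelope $Cn_k\phi_k|\hat\mu_k-\mu|$, whose second moment is at most $Cz_k$. By (B.7) and Lemma 3, $E\sup|T^\circ-ET^\circ|^2\le CR$ for every $R\ge1$. Summing Chebyshev bounds over $R=2^j$ gives

$$|T^\circ-ET^\circ|\le O_p(1)\{1+D(t)+D(s)\}^{3/4}.$$

Finally, $Eg_{ki}(t)=-x_k(t)$ and (B.3) give

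$$ET^\circ(t,s)=\sum_kn_k\{x_k(t)^TW_k^{-1}x_k(t)-x_k(s)^TW_k^{-1}x_k(s)\}\ge cD(t)-8D(s). \tag{B.10}$$

Together with (B.8) and Young's inequality, these bounds imply (B.9). ∎

### B.4. Proofs of Theorem 2 and Corollary 1

If $\Lambda\to0$, then $n_{\min}\to\infty$ and $\mathcal B$ is empty with probability tending to one. The matrices $J^{-1/2}S_k^T$ satisfy

$$\|J^{-1/2}S_k^T\|^2\le1/n_k,\qquad \sum_kn_k\|J^{-1/2}S_k^T\|^2\le p.$$

The Lyapunov sum of order $\beta$ for $J^{1/2}(\hat\theta_{or}-\theta_0)$ is thus $O(n_{\min}^{1-\beta/2})$. This vector converges to $\mathcal N(0,I_p)$.

Put $\ell^\circ(t)=\|t-\hat\theta_{or}\|_J^2$. Fix $R$, and let $t,s$ range over the ball $\{t:\|t-\theta_0\|_J^2\le R\}$. There $|x_k|\le(R/n_{\min})^{1/2}$, so the ball is eventually contained in $\mathcal N$. Direct expansion gives

$$\ell^\circ(t)-\ell^\circ(s)=\sum_kn_k\{|x_k(t)|^2-|x_k(s)|^2\}+4\sum_kn_k(Ed_i)^TB_k(\theta_0)(\hat\mu_k-\mu).$$

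On the ball, $W_k-I$ and $B_k(t)-B_k(\theta_0)$ are $O(n_{\min}^{-1/2})$. By (B.10), the first sum differs from $ET^\circ$ by $o(1)$. The second differs from $T^\circ-ET^\circ$ by a centered sum with envelopes $O(n_{\min}^{-1/2})n_k\phi_k|\hat\mu_k-\mu|$. This difference is uniformly $o_p(1)$ by (B.7) and Lemma 3. Hence (B.8) yields

$$T(t,s)=\ell^\circ(t)-\ell^\circ(s)+o_p(1) \tag{B.11}$$

uniformly on each such ball.

For $t$ in the ball and arbitrary $s$, (B.9) gives $T(t,s)=-T(s,t)\le-cD(s)+O_p(1)$. Since $T(t,t)=0$, the supremum defining $\ell(t)$ may be restricted to $D(s)\le O_p(1)$. Whenever $D(s)<n_{\min}$, we have $D(s)=\|s-\theta_0\|_J^2$. Thus (B.11) and the tightness of $\|\hat\theta_{or}-\theta_0\|_J$ give

$$\ell(t)=\ell^\circ(t)+o_p(1)$$

uniformly on each ball. Globally, $\ell(t)\ge T(t,\theta_0)\ge cD(t)-O_p(1)$.

It follows that $\ell(\hat\theta_{dc})\le\ell(\hat\theta_{or})+1/n=o_p(1)$. The global bound gives $\|\hat\theta_{dc}-\theta_0\|_J=O_p(1)$, and the local expansion gives $\ell^\circ(\hat\theta_{dc})=o_p(1)$. This proves (a).

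The same two bounds show that the constrained infimum in (b) equals that of $\ell^\circ$, up to $o_p(1)$. The latter is the squared length of a nonrandom rank-$p_1$ projection of $J^{1/2}(\hat\theta_{or}-\theta_0)$. This proves (b), with $U=I$ giving the statement about $\ell(\theta_0)$.

For Corollary 1, Theorem 2 shows that (i) implies (ii). Taking $F_n\to\infty$ shows that (ii) implies (iii). If (i) fails, pass to a subsequence with $\Lambda\to\lambda\in(0,\infty]$, and apply Theorem 1 with $q=1$ to a design with nonzero $A_k$. If $\lambda=\infty$, the bound is at most $p/\Lambda\to0$. Otherwise $N$ converges to a Poisson variable $N_\lambda$, and the bound tends to $E\min(N_\lambda,p)/\lambda<1$. Thus (iii) fails. ∎

### B.5. Proof of Theorem 3

We first analyze Algorithm 1 along an arbitrary sequence of laws in $\mathcal P$.

*Step 1: localization.* Put $R_1=m^3(1+\Lambda)$. By (B.9), antisymmetry, and $E|\mathcal B|\le C\Lambda$,

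$$\ell(\theta_0)=O_p\{m(1+\Lambda)\},\qquad \ell(t)\ge cD(t)-O_p\{m(1+\Lambda)\}.$$

With probability tending to one, therefore,

$$\theta_0\in\mathcal C\subset\{D\le R_1\}. \tag{B.12}$$

Let $b_k=b_k(R_1)$, $\kappa_0=7/(\beta-2)$, and $\mathcal A=\{k:b_k>m^{-\kappa_0}\}$. This set is nonrandom. Lemma 3 gives

$$|\mathcal A|\le p^2m^{2\kappa_0+2}(1+\Lambda),\qquad \sum_{k\notin\mathcal A}b_k^2\le p^2m^2(1+\Lambda). \tag{B.13}$$

*Step 2: misleading sites.* Call a site *misleading* if it is active and $\theta_0\notin\mathcal U_k$. Let $N^*$ be the number of such sites. We show that, on (B.12),

$$N^*\le|\mathcal B|+N',\qquad EN'=o(1+\Lambda). \tag{B.14}$$

First, $P\{\psi_k(\theta_0)>c_1\}\le Ce^{-cm}$. Indeed, for a unit $v$ and a constant $z_0$, the Cauchy–Schwarz inequality gives

$$v^T\bar Z\le\Big|m^{-1}\sum_iZ_i1_{|Z_i|\le z_0}\Big|+\Big(m^{-1}\sum_i1_{|Z_i|>z_0}\Big)^{1/2}(v^T\hat Qv)^{1/2}.$$

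Choose $z_0$ large. By Hoeffding's inequality, both displayed averages are small and $\hat Q\succeq I/2$, outside an event of probability $Ce^{-cm}$. By (B.13), the expected number of sites in $\mathcal A$ with $\theta_0\notin\mathcal U_k$ is $o(1+\Lambda)$.

Next let $k\notin\mathcal A\cup\mathcal B$, and suppose that

$$M'b_k\sqrt{\sigma_k}\le(c_1/20)\sqrt{\eta/2}. \tag{B.15}$$

For $t\in\mathcal C$ and any $v$, the empirical $L^2$ distance from $v^Tg_{ki}(t)$ to $v^TZ_{ki}$ is then at most $c_1/20$ times the empirical norm of the latter. Hence $|\psi_k(t)-\psi_k(\theta_0)|\le c_1/10$, and the site is inactive.

For $k\notin\mathcal A$, (B.15) fails with probability at most $C(m^3b_k^2)^{\beta/2}\le Cm^{-5/2}b_k^2$. By (B.13), these probabilities sum to $o(1+\Lambda)$. This proves (B.14).

*Step 3: at most $p$ sites suffice.* Among all rows of the matrices $S_k$, $k\in\mathcal A$, choose a basis of maximal volume for their span. These rows come from a nonrandom set $\mathcal A_0$ of at most $p$ sites. Every other row is a combination of them with coefficients in $[-1,1]$. If $D(t)\le R_1$ and $|x_k(t)|\le1$ for all $k\in\mathcal A_0$, then, for large $m$,

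$$\|t-\theta_0\|_J^2\le mrp^2|\mathcal A|+R_1\le m^{2\kappa_0+4}(1+\Lambda)\le F^2. \tag{B.16}$$

With probability tending to one, $\|\Sigma_k-I\|\le c_1/4$ for all $k\in\mathcal A_0$. Then $|\hat\mu_k-\mu|\le c_1/4$ and $\psi_k(\theta_0)\le c_1/2$. If $|x_k(t)|\ge1$, take $v=-x_k(t)/|x_k(t)|$. Since $\|B_k(t)\|\le(1+M')|x_k(t)|$,

$$\psi_k(t)\ge\frac{2c_1-c_1/4}{\sqrt{1+c_1/4}}>c_1.$$

Thus $\mathcal U_k\subset\{t:|x_k(t)|<1\}$ for $k\in\mathcal A_0$.

*Step 4: the random order.* Work on the intersection of (B.12) and the event in Step 3. No site in $\mathcal A_0$ is misleading. An inactive site in $\mathcal A_0$ has $\mathcal C\subset\mathcal U_k$, because $\theta_0\in\mathcal C$ and $\psi_k(\theta_0)\le c_1/2$.

Until the first misleading site is visited, the current set contains $\theta_0$, so every intersection is carried out. If all active sites in $\mathcal A_0$ precede all misleading sites, the output therefore satisfies (B.16). Given the data, this has probability at least

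$$\binom{N^*+p}{p}^{-1}. \tag{B.17}$$

By (B.14) and Markov's inequality, the events just used hold together with $N^*\le C(1+\Lambda)$ with probability at least $1/2$, for large $m$. This gives the lower bound in (a).

For $r=1$, Lemma 1 shows that $|\mathcal B|$ is stochastically at most binomial with $K$ trials and probability $\{1+o(1)\}\rho^m$. Pass to a subsequence with $\Lambda\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $N'\to0$ in probability. The limiting success probability is at least

$$\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\binom{j+p}p^{-1}=p!\,\lambda^{-p}P\{\mathrm{Poisson}(\lambda)\ge p\},$$

interpreted as one at $\lambda=0$. If $\lambda=\infty$, then $N^*\le\{1+o_p(1)\}\Lambda$, and the success probability is at least $\{1-o(1)\}p!\Lambda^{-p}$.

*Step 5: the converse.* Apply Theorem 1 with $q=p$, using a generic design when $\mathcal P'=\mathcal P$. It gives

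$$\Pi(F,\mathcal P')\le\frac{P(N\ge p)}{\binom Kp\rho^{mp}}\le(p/\Lambda)^p.$$

Together with $\Pi\le1$, this completes (a). If $\lambda>0$, then $K\to\infty$, and the middle expression is asymptotic to the right side of (4.1). If $\lambda=0$, the bound $\Pi\le1$ suffices. This proves (b). ∎

### B.6. Proof of Proposition 1

The assumption on $K$ allows a sequence $y$ with $y/\sqrt m\to\infty$ and $\sqrt n\,y^{1-\alpha}\to\infty$. Let $Y=y$ with probability $\pi=(M-1)y^{-\alpha}/2$. Otherwise, let $Y$ be a random sign. Then $\theta_0=\pi y\to0$ and $\sqrt n\theta_0\to\infty$. The variance tends to one and the standardized moment of order $\alpha$ tends to $(M+1)/2$, so these laws eventually belong to $\mathcal P$.

Since $\log K=o(m)$, every site contains both signs with probability tending to one. The DEL.SIC objective is convex. Its derivative at $t$ is a negative multiple of $\sum_km\lambda_k$, where $\lambda_k$ solves

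$$\sum_i\frac{Y_{ki}-t}{1+\lambda_k(Y_{ki}-t)}=0. \tag{B.18}$$

Take $t=\theta_0/2$. At a site without the value $y$, we have $m\lambda_k=\sum_i(Y_{ki}-t)/(1-t^2)$. Since $m\pi\to0$ and $\sqrt n\theta_0\to\infty$, these sites contribute $-nt\{1+o_p(1)\}$ in total.

Suppose a site contains $j\ge1$ copies of $y$, and let $s_k$ be the sum of its signs. If $\lambda_k>0$, positivity of the denominators gives $\lambda_k<1$. Each sign then contributes at most $Y_{ki}-\lambda_k/8$ to (B.18), and each copy of $y$ contributes at most $1/\lambda_k$. Therefore $(m-j)\lambda_k/8\le|s_k|+j/\lambda_k$. Treating $j\le m/2$ and $j>m/2$ separately gives

$$m\lambda_k\le16|s_k|+4\sqrt{jm}.$$

Because $E(|s_k|\mid j)\le\sqrt m$, the sum of these upper bounds has mean at most $20\sqrt m\,n\pi=o(n\theta_0)$. The objective is thus increasing at $\theta_0/2$ with probability tending to one. On that event, $\hat\theta_{del.sic}\le\theta_0/2$. ∎
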